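# On runaway spin in quadrotor attitude tracking with matrix gains and saturated damping

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bounded attitude controller of Ramp and Papadopoulos was analyzed for scalar gains, but simulated with gain matrices proportional to the inertia $J$. We ask which gain matrices are safe, for a drag-free rigid body that receives the commanded moment. When the stiffness $K$ and the damping $D$ are diagonal in the principal axes, one number $\Delta(J,K)$ decides. If $\Delta=0$, which is a classical sufficient condition of Wie, Weiss and Arapostathis, then for every $D$ all solutions track all sufficiently slow commands. If $\Delta\neq0$ and $D$ is below a multiple of $|\Delta|$, there are arbitrarily slow commands, with rates tending to zero, under which a rapidly tumbling vehicle spins up without bound. In particular, inertia-proportional gains admit such runaway at high bandwidth on every body with three distinct principal moments, although the damping ratio of the linearized loop stays fixed. For generic misaligned pairs $(J,K)$ and damping below an explicit threshold, runaway occurs under a constant command from an open set of initial states. The numerical gains of Ramp and Papadopoulos are shown to be safe for sufficiently slow commands.

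## I. Introduction

The rotors of a quadrotor supply only a limited moment. To respect this limit, Ramp and Papadopoulos [1] designed a geometric attitude controller that saturates its damping term and leaves the gyroscopic moment uncancelled. Its output is then bounded at every angular velocity.

Attitude controllers with scalar proportional gain are well understood [2]–[4]. Direction-dependent stiffness is also understood when the proportional term is the gradient of a potential [5], [6]. In practice, however, the attitude error vector is often just multiplied by a matrix $K$, and the result is in general not a gradient.

The closest earlier result is due to Wie, Weiss and Arapostathis [7]. For quaternion feedback with linear damping and a constant command, they obtained global stability either by cancelling the gyroscopic moment or by taking $K^{-1}$ to be a linear combination of $I$ and $J$. These are sufficient conditions, and we know of no converse. Recent negative results on global convergence concern other systems, namely manipulators under PID control [8] and consensus on spheres [9].

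Our question comes from comparing the analysis in [1] with its simulations. The analysis uses scalar gains. The simulated gains equal $3600J$ and $120J$, and meet neither condition of [7]. Can such gains make this controller fail? The saturation makes the question delicate. Raising the bandwidth at a fixed damping ratio increases the proportional moment quadratically, but the largest damping moment only linearly.

We prove three things.

- For gains diagonal in the principal axes, the condition of [7] on $K^{-1}$ is necessary and sufficient for the following property of a nonspherical body: for every diagonal damping, all solutions track all sufficiently slow commands.
- When the condition fails, weak damping permits unbounded spin under arbitrarily slow commands. The damping needed to prevent this is determined up to a factor that depends only on $J$ and the condition numbers of the gains.
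- For generic misaligned gains and damping below an explicit threshold, unbounded spin occurs under a constant command from an open set of infinite volume.

The runaway solutions start at high spin and use nonscalar gains, so they do not contradict Proposition 3 of [1]. Their construction uses classical ideas: averaging and capture into resonance [10], subharmonic Melnikov integrals [11], and the square-root singularity at a grazing contact [12]. The main new step uses a grazing contact to show that the relevant integrals are nondegenerate for every nonspherical body.

Section II states the model. Section III treats aligned gains and Section IV misaligned gains. Section V gives numerical examples, and Section VI concludes. Two propositions on torque-free motion are proved in Appendix A.

## II. Quadrotor Kinetics Model

Only the attitude dynamics are needed, and the commanded moment is assumed to be delivered:

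$$J\dot\omega=J\omega\times\omega+u,\qquad \dot R=RS(\omega),\qquad \dot R_d=R_dS(\omega_d).\tag{1}$$

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $R,\ R_d\in SO(3)$ | Actual and commanded attitude |
| $\omega,\ \omega_d$ | Their body angular velocities |
| $e_1,e_2,e_3$ | Principal axes, used as the body frame |
| $J=\mathrm{diag}(J_1,J_2,J_3)$ | Positive definite inertia |
| $K,\ D$ | Symmetric positive definite gains |
| $S(x)$ | The matrix with $S(x)y=x\times y$ |
| $\lambda_{\min},\ \lambda_{\max}$ | Extreme eigenvalues |

Let $(q_0,q)$ be a continuous unit quaternion of $R_d^TR$, and put $a=R^TR_d\omega_d$. The tracking errors of [1], [3] are

$$\Psi=2-2|q_0|,\qquad e_R=\mathrm{sgn}(q_0)\,q,\qquad e_\omega=\omega-a .$$

They satisfy

$$\dot q_0=-\tfrac12 q\cdot e_\omega,\qquad \dot q=\tfrac12(q_0e_\omega+q\times e_\omega),\qquad \dot\Psi=e_R\cdot e_\omega .\tag{2}$$

With matrix gains, the controller of [1] is

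$$u=-Ke_R-D\sigma(e_\omega)+JR^TR_d\dot\omega_d+a\times Ja,\qquad \sigma(x)=\frac{x}{\sqrt{1+\|x\|^2}} .\tag{3}$$

As in [4], with $d=(2J-\mathrm{tr}[J]I)a$, the closed loop is

$$J\dot e_\omega=(Je_\omega+d)\times e_\omega-Ke_R-D\sigma(e_\omega).\tag{4}$$

The controller is undefined at $q_0=0$. A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ that has $q_0\ne0$ and satisfies (1), (3) for almost every $t$. It continues uniquely through transversal crossings of $q_0=0$, and every runaway solution below crosses only transversally.

A smooth command is *$\varepsilon$-slow* if $\|\omega_d\|\le\varepsilon$ and $\|\dot\omega_d\|\le\varepsilon$ at all times. A solution *runs away* if $\liminf_{t\to\infty}\|\omega(t)\|/t>0$.

## III. Gains Aligned with the Principal Axes

In this section $K=\mathrm{diag}(K_i)$ and $D=\mathrm{diag}(D_i)$. Define

$$\delta=(J_2-J_3,\ J_3-J_1,\ J_1-J_2),\qquad \Delta=\sum_{i=1}^3\frac{\delta_i}{K_i}.\tag{5}$$

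For a nonspherical body, $\Delta=0$ exactly when $K^{-1}\in\mathrm{span}\{I,J\}$. Every diagonal matrix $G$ satisfies

$$x^TG(Jx\times x)=\Big(\sum_iG_i\delta_i\Big)x_1x_2x_3 .\tag{6}$$

### A. Tracking of slow commands

The first result adapts the Lyapunov function of [7] to saturated damping, moving commands and small nonzero $\Delta$.

**Proposition 3.** Let $G$ be a positive diagonal matrix with

$$\sum_iG_i\delta_i=0,\qquad \alpha:=\|GK-I\|<\gamma:=\lambda_{\min}(GD).\tag{7}$$

Put $s_0=\alpha/\sqrt{\gamma^2-\alpha^2}$, and fix $\bar e>0$ with

$$\bar e^{\,2}>\frac{4+\lambda_{\max}(GJ)s_0^2}{\lambda_{\min}(GJ)} .\tag{8}$$

Then there is $\varepsilon>0$ such that, under every $\varepsilon$-slow command, every solution eventually satisfies $\|e_\omega\|\le\bar e$. If also

$$|\Delta|\,\bar e\sqrt{1+\bar e^{\,2}}<3\sqrt3\,\lambda_{\min}(K^{-1}D),\tag{9}$$

then $\varepsilon$ can be chosen so that every solution has $(\Psi,e_\omega)\to(0,0)$.

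**Proof:** Take $\varepsilon\le1$. The constant $C$ depends only on $J,K,D,G$.

(a) *Boundedness of $e_\omega$:* Let $V_0=\frac12\omega^TGJ\omega+\Psi$. By (1)–(3), (6) and (7),

$$\dot V_0\le\alpha\|e_\omega\|-\frac{\gamma\|e_\omega\|^2}{\sqrt{1+\|e_\omega\|^2}}+C\varepsilon(1+\|e_\omega\|).$$

Fix $s_1>s_0$. For small $\varepsilon$, the right side is below a negative constant whenever $\|e_\omega\|\ge s_1$. Since $\Psi\le 2$, eventually

$$V_0\le2+\tfrac12\lambda_{\max}(GJ)(s_1+\varepsilon)^2 .$$

For $s_1$ close to $s_0$ and $\varepsilon$ small, (8) then gives $\|e_\omega\|\le\bar e$.

(b) *Convergence of $e_\omega$:* Let $V=\frac12e_\omega^TK^{-1}Je_\omega+\Psi$. Use (4), (6) and the inequality $|x_1x_2x_3|\le\|x\|^3/(3\sqrt3)$. Eventually

$$\dot V\le\left(\frac{|\Delta|\bar e}{3\sqrt3}+C\varepsilon-\frac{\lambda_{\min}(K^{-1}D)}{\sqrt{1+\bar e^{\,2}}}\right)\|e_\omega\|^2 .$$

By (9), the bracket is negative for small $\varepsilon$. Thus $e_\omega$ is square integrable. It is also Lipschitz, so it tends to zero. Since $V$ converges, $|q_0|$ has a limit.

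(c) *Convergence of $\Psi$:* Suppose this limit is zero. At late times with $q_0\ne0$, (2) and (4) give

$$\frac{d^2}{dt^2}|q_0|=\tfrac12q^TJ^{-1}Kq+o(1)\ge c>0 .$$

As $|q_0|$ is bounded, $q_0$ has arbitrarily late zeros. Hence $\{q_0\ne0\}$ has an arbitrarily late bounded component. On it $|q_0|$ is positive, convex and zero at both ends, which is impossible.

The limit is therefore positive, and the right side of (4) is eventually Lipschitz in time. Barbalat's lemma gives $\dot e_\omega\to0$. Then (4) gives $e_R\to0$, so $\Psi\to0$. ∎

### B. Runaway under slow commands

We next show that, when $\Delta\ne0$, the proportional term can pump energy into a periodic tumbling motion. The command serves only to keep the motion in phase.

**Proposition 4.** For every nonspherical $J$ there is $c_J>0$ with the following property. Suppose

$$\lambda_{\max}(D)<c_J\,|\Delta|\,\lambda_{\min}(K)^2 .\tag{10}$$

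Then for every $\varepsilon>0$ there is an $\varepsilon$-slow $C^\infty$ command under which some solution runs away. The command can be chosen so that $\omega_d$ and each of its derivatives are $O(1/t)$.

**Proof:** We use the torque-free motions $(r,w)$ of Appendix A, and the objects $\ell,\rho,\mu_*,N,P$ defined there. Unless an argument $\mu$ is shown, they are evaluated at $\mu_*$. Brackets $\langle\cdot\rangle$ denote the mean over $\theta\in[0,N]$. Put

$$h=w^TJw,\qquad \beta=2\rho'(\mu_*)/h\ne0,\qquad Q_i=\langle w_i^2/\|w\|\rangle .$$

(a) *Operating point:* Define

$$p(Y)=-\sum_i\big(K_iP_i(Y)+D_iQ_i\big),\qquad M(Y)=-\beta\sum_i(J_i-\mu_*)\big(K_iP_i(Y)+D_iQ_i\big).$$

The conditions $\sum_i P_i=0$, $p=\|D\|$ and $M=0$ form a linear system for $\xi_i=K_iP_i$:

$$\sum_i\frac{\xi_i}{K_i}=0,\qquad \sum_i\xi_i=-\|D\|-\sum_iD_iQ_i,\qquad \sum_iJ_i\xi_i=-\mu_*\|D\|-\sum_iJ_iD_iQ_i .$$

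Its determinant is $-\Delta$. By Cramer's rule, its solution satisfies

$$\|P\|\le\frac{C_J\|D\|}{|\Delta|\,\lambda_{\min}(K)^2},$$

where $C_J$ depends only on $J$.

By Proposition 2 and the submersion theorem, every sufficiently small vector with $\sum_i P_i=0$ is a value of $P$ at a regular rotation where $dP$ has rank two. The required smallness depends only on $J$. For a suitable $c_J$, (10) therefore gives a regular $Y_*$ with

$$p(Y_*)=\|D\|,\qquad M(Y_*)=0,\qquad dM(Y_*)\ne0 .\tag{11}$$

The last property holds because $dP$ has rank two and the three rows of the system are independent.

(b) *Coordinates near the tumbling motion:* For $\mu$ near $\mu_*$, the rotation

$$\tilde r(\theta,\mu)=\exp\!\big(-(\rho(\mu)-\rho(\mu_*))\,\theta\,S(\ell(\mu))\big)\,r(\theta,\mu)$$

is $N$-periodic in $\theta$, by (21). Define $\Omega,\theta,\mu,Y,z,\mathcal E$, with $\theta$ continuous in time, by

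$$\omega=\Omega\,w(\theta,\mu),\quad R_d^TR=Y\tilde r(\theta,\mu),\quad z=\Omega\big(\rho(\mu)-\rho(\mu_*)\big),\quad \mathcal E=\sqrt{\omega^TJ\omega}.$$

We work where $Y$ is near $Y_*$, $|z|\le1$, $\Omega$ is large, and $\omega_d,\dot\omega_d,\ddot\omega_d$ have norm at most one. There $\mu-\mu_*=O(1/\Omega)$, and $\mathcal E$ is comparable to $\Omega$.

For $u=0$ and $\omega_d=0$, the variables $\Omega,\mu$ are constant, $\dot\theta=\Omega$, and $\dot Y=YS(z\ell(\mu))$. As functions of $\omega$, both $\theta$ and $\mu$ are homogeneous of degree zero. A bounded moment therefore changes their rates by $O(1/\Omega)$. In particular,

$$\dot\mu=\frac{2(J\omega-\mu\omega)\cdot u}{\omega^TJ\omega}.$$

Consequently, up to errors $O(1/\Omega)$,

$$\dot\theta=\Omega,\qquad \dot Y=YS(z\ell-Y^T\omega_d),\qquad \dot z=\beta\,(Jw-\mu_*w)\cdot u,\qquad \dot{\mathcal E}=\frac{w\cdot u}{\sqrt h}.\tag{12}$$

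The controller (3) becomes

$$u=-Ke_R(Y\tilde r)-D\frac{w}{\|w\|}+Jr^TY^T\dot\omega_d+O\big(\|\omega_d\|^2+1/\Omega\big).$$

Since $Y_*$ is regular, all crossings of $q_0=0$ in this region are transversal, uniformly with respect to the phase $\theta$.

(c) *Averaging:* Consider a time interval of length at most one. Divide it into $O(\Omega)$ turns, in each of which $\theta$ advances by $N$, and a remainder of length $O(1/\Omega)$.

During a turn, $Y$, $\Omega$ and $\dot\omega_d$ change by $O(1/\Omega)$. Freeze them and replace $\mu$ by $\mu_*$. By transversality, this changes $\mathrm{sgn}(q_0)$ on a fraction $O(1/\Omega)$ of the turn. Elsewhere it changes the last two right sides in (12) by $O(1/\Omega)$. Each turn therefore contributes an integrated error $O(\Omega^{-2})$.

Up to a total error $O(\sup\|\omega_d\|^2+1/\Omega)$, the increments of $z$ and $\mathcal E$ are thus the integrals of

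$$M(Y)+b\cdot Y^T\dot\omega_d\qquad\text{and}\qquad \frac{p(Y)}{\sqrt h}+O(\|\dot\omega_d\|),\tag{13}$$

where $b=\beta\,\langle rJ(J-\mu_*I)w\rangle$.

(d) *Controllability of the averaged motion:* Write $Y=Y_*\exp S(\eta)$ and $\omega_d=Y_*v$. By (11)–(13), the linearized averaged system for $x=(\eta,z)$ is

$$\dot\eta=z\ell-v,\qquad \dot z=m\cdot\eta+b\cdot\dot v,\qquad m\ne0 .\tag{14}$$

We claim that $b\cdot\ell<1$. Momentum conservation gives $r^T\ell=Jw/\|Jw\|$, and the definition of $\mu$ gives $w^TJ(J-\mu_*I)w=0$. Hence

$$b\cdot\ell=\frac{\beta}{\|Jw\|}\big\langle w^TJ(J-\mu_*I)^2w\big\rangle .$$

If $J_1\le J_2<J_3$, then $\beta<0$ by Proposition 1, and the claim follows.

If $J_1=J_2>J_3$, the normalization of the period makes $w_3$ independent of $\theta$ and $\mu$, and $\rho=\|Jw\|/J_1$. Then $z=(\|J\omega\|-J_3\omega_3/\ell_3)/J_1$. The number $b\cdot\ell$ is the mean derivative of $z$ in the direction $J\omega/\|J\omega\|$. It equals $(1-\ell_3^2)(1-J_3/J_1)<1$.

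With $\tilde z=z-b\cdot v$, system (14) reads

$$\dot\eta=\tilde z\ell-(I-\ell b^T)v,\qquad \dot{\tilde z}=m\cdot\eta .$$

This system is controllable, since $I-\ell b^T$ is invertible and $m\ne0$. Smooth compactly supported inputs reach a dense subspace of $\mathbb R^4$, hence all of it. There is therefore a matrix function $\Phi\in C_c^\infty(0,1)$ such that $v(t)=\Phi(t)x(0)$ steers (14) to $x(1)=0$.

(e) *Construction of the command:* Start with $x(0)=0$ and large $\mathcal E(0)$. Write $x_n=x(n)$ and $\mathcal E_n=\mathcal E(n)$. On $[n,n+1]$ set

$$\omega_d(t)=Y_*\Phi(t-n)x_n .$$

Let $\|x_n\|$ and $1/\mathcal E_n$ be small. By (b) and (c), $x$ satisfies the integral form of (14) with error $O(\sup\|x\|^2+1/\mathcal E_n)$, as long as it stays in the working region. Gronwall's inequality and a first-exit argument keep it there throughout $[n,n+1]$. With $p_*=\|D\|/\sqrt h$, they give

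$$\|x_{n+1}\|\le C\Big(\|x_n\|^2+\frac1{\mathcal E_n}\Big),\qquad |\mathcal E_{n+1}-\mathcal E_n-p_*|\le C\Big(\|x_n\|+\frac1{\mathcal E_n}\Big),$$

where $C$ is independent of $n$ and $\mathcal E_0$. For large $\mathcal E_0$, induction yields

$$\|x_n\|\le\frac{4C}{\mathcal E_n},\qquad \frac{p_*}2\le\mathcal E_{n+1}-\mathcal E_n\le2p_* .$$

Since $\dot{\mathcal E}$ is bounded, the solution runs away. The resulting command is a smooth function of time, and

$$\|\omega_d^{(j)}(t)\|\le \frac{C_j}{\mathcal E_0+t},\qquad j\ge0,$$

with $C_j$ independent of $\mathcal E_0$. Taking $\mathcal E_0$ large makes it $\varepsilon$-slow. ∎

### C. The safe gain matrices

**Proposition 5.** Let $J,K,D$ be positive diagonal matrices.

1. If $\Delta=0$, every solution tracks every sufficiently slow command.
2. If $\Delta\ne0$ and $\lambda_{\min}(D)>2|\Delta|\lambda_{\max}(K)^2/\|\delta\|$, every solution is bounded under every sufficiently slow command.
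3. If $\Delta\ne0$ and $\lambda_{\max}(D)<c_J|\Delta|\lambda_{\min}(K)^2$, runaway occurs under arbitrarily slow commands.

In particular, the conclusion of item 1 holds for every positive diagonal $D$ if and only if $\Delta=0$.

**Proof:** For item 1, apply Proposition 3 with $G=K^{-1}$. Item 3 is Proposition 4.

For item 2, put $\kappa=|\Delta|\lambda_{\max}(K)/\|\delta\|$. If $\kappa\le\frac12$, take $G=K^{-1}-\Delta\,\mathrm{diag}(\delta)/\|\delta\|^2$. Then $\sum_iG_i\delta_i=0$ and

$$\alpha\le\kappa<\frac{\lambda_{\min}(D)}{2\lambda_{\max}(K)}\le\gamma .$$

If $\kappa>\frac12$, then $\lambda_{\min}(D)>\lambda_{\max}(K)$, and $G=I/\lambda_{\max}(K)$ gives $\alpha<1<\gamma$. In both cases (7) holds. ∎

Consider now the family containing the simulated gains of [1],

$$K=\lambda^2J,\qquad D=2\lambda J .\tag{15}$$

At a constant command, each axis of the linearized loop obeys $\ddot\phi+2\lambda\dot\phi+\frac12\lambda^2\phi=0$. Its damping ratio is $\sqrt2$ for every $\lambda$. On the other hand,

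$$\Delta=-\frac{(J_1-J_2)(J_2-J_3)(J_3-J_1)}{\lambda^2J_1J_2J_3}.$$

If the three moments are distinct, the right side of (10) grows like $\lambda^2$ and the left side like $\lambda$. Every sufficiently high bandwidth then admits runaway. If two moments coincide, item 1 applies at every bandwidth.

## IV. Loss of Almost Global Convergence with Misaligned Gains

Gains that are diagonal in the airframe axes need not be diagonal in the principal axes. In that case runaway can occur without any motion of the command.

Let $K_\perp$ be the upper left $2\times2$ block of $K$. Identify the plane $e_3^\perp$ with $\mathbb C$, so that $e_3\times x=ix$. A dot still denotes the real inner product. Define

$$k=K_{13}+iK_{23},\qquad \hat K=2\,\mathrm{tr}[K_\perp]I-K_\perp,\qquad \zeta_*=-2\hat K^{-1}(ik).$$

The real $2\times2$ matrix $\hat K$ is positive definite. Put

$$D_*=\frac{2\,|k\cdot\zeta_*|}{\pi\sqrt{1+|\zeta_*|^2}}=\frac{4\,\big|\det[e_3,Ke_3,K^2e_3]\big|}{\pi\det\hat K\,\sqrt{1+|\zeta_*|^2}} .\tag{16}$$

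The second form follows by diagonalizing $K_\perp$.

**Proposition 6.** Let $J_3$ be strictly the largest or strictly the smallest principal moment. Suppose that

$$2\nu\notin\mathbb Z,\qquad\text{where}\quad \nu=\sqrt{\frac{(J_3-J_1)(J_3-J_2)}{J_1J_2}},$$

and that $D_{33}<D_*$. Then, under the command $R_d\equiv I$, there is an open set of initial states of infinite volume whose solutions all run away.

**Proof:** We study the return map of one revolution about $e_3$. The sense of rotation is $s=-\mathrm{sgn}(k\cdot\zeta_*)$.

(a) *Coordinates:* For $\xi\in\mathbb C$, let $T(\xi)$ be the rotation with quaternion $c\,(1,\xi)$, where $c=(1+|\xi|^2)^{-1/2}$. Write $R=T(\xi)\exp(\psi S(e_3))$. Then $q_0=c\cos(\psi/2)$, and for $|\psi|<\pi$,

$$e_R=c\,\xi e^{-i\psi/2}+c\sin(\psi/2)\,e_3 .\tag{17}$$

Let $L=RJ\omega$. Define $X,\tau,\zeta$ and $y=y_1+iy_2$ by

$$X=\|L\|^2=\frac1\tau,\qquad T(\zeta)e_3=\frac{sL}{\|L\|},\qquad y_j=\Big|\frac1{J_j}-\frac1{J_3}\Big|^{1/2}\frac{J_j\omega_j}{\|L\|}.$$

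Near the spin $\omega=s\|L\|e_3/J_3$, the variables $(\psi,\zeta,y,X)$ are coordinates, and $\zeta=\xi$ when $y=0$. Torque-free motion preserves $\zeta$, $X$ and $|y|$.

Use $\psi$ as time, running from $-s\pi$ to $s\pi$. The discontinuity of $e_R$ lies at the endpoints. In between, the derivatives of $\zeta,y,X$ with respect to $\psi$ are smooth in $(\psi,\zeta,y,\tau)$, including at $\tau=0$. The moment enters the equations for $\zeta$ and $y$ with a factor $\tau$. The return map therefore has the following form, with smooth remainders:

$$\begin{aligned}\zeta^+&=\zeta+\tau Z(\zeta)+O(\tau|y|+\tau^2),\\ X^+&=X+\Gamma(\zeta)+O(|y|+\tau),\\ y^+&=F(\zeta,y)+\tau F_1(\zeta,y,\tau).\end{aligned}\tag{18}$$

Here $|F|=|y|$. Linearizing Euler's equations gives $F=\Lambda y+O(|y|^2)$, where $\Lambda=e^{\pm2\pi i\nu}$. By assumption, $\Lambda^2\ne1$.

(b) *Mean moment:* Write $K_\perp x=\kappa_0x+\kappa_1\bar x$, with $\kappa_0$ real. Then $\hat Kx=3\kappa_0x-\kappa_1\bar x$. Over $(-\pi,\pi)$, the means of $e^{\pm i\psi/2}$, $e^{3i\psi/2}$ and $e^{i\psi}\sin(\psi/2)$ are $2/\pi$, $-2/(3\pi)$ and $4i/(3\pi)$, respectively. By (17), the mean of $\exp(\psi S(e_3))u$ at $y=\tau=0$ is

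$$-\frac{2c}{3\pi}\hat K(\zeta-\zeta_*)-\Big(\frac{2c}{\pi}\,k\cdot\zeta+sD_{33}\Big)e_3 .$$

To leading order a revolution lasts $2\pi J_3/\|L\|$. Also $\dot L=Ru$ and $d(T(\zeta)e_3)=T(\zeta)(-2ic^2\,d\zeta)$. It follows that

$$Z=-\frac{2isJ_3}{3c}\hat K(\zeta-\zeta_*),\qquad \Gamma_*:=\Gamma(\zeta_*)=4\pi J_3(D_*-D_{33})>0 .$$

The field $Z$ and its divergence vanish at $\zeta_*$. Moreover, $Z$ preserves

$$U=(\zeta-\zeta_*)\cdot\hat K(\zeta-\zeta_*).$$

(c) *Contraction of the nutation:* Replace $y$ by $y-\tau(1-\Lambda)^{-1}F_1(\zeta,0,0)$. This change has unit Jacobian. The first two lines of (18) keep their form, and the third becomes

$$y^+=F(\zeta,y)+\tau B(\zeta)y+O(\tau|y|^2+\tau^2),$$

with $B$ a real $2\times2$ matrix. We compute the Jacobian determinant of the return map at $(\zeta,y)=(\zeta_*,0)$ in two ways.

First, $\partial_X=-\tau^2\partial_\tau$, so the $X$-column of the Jacobian agrees with that of the identity up to $O(\tau^2)$. Also $\partial y^+/\partial\zeta=O(\tau^2)$ and $\mathrm{div}\,Z(\zeta_*)=0$. Viewing $\Lambda$ as a rotation matrix, the determinant is

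$$1+\tau\,\mathrm{tr}[\Lambda^TB(\zeta_*)]+O(\tau^2).$$

Second, the flux of the volume $dR\,d\omega$ through the section has density $X\varrho$. Here $\varrho$ is a smooth positive function of $\zeta$ and the original $y$. One factor $X^{1/2}$ comes from $d\omega$ and one from $\dot\psi$. At the point considered, $\varrho$ changes by $O(\tau^2)$ in a revolution.

The divergence of the closed loop is $-\mathrm{tr}[J^{-1}D\sigma'(\omega)]$. Along this revolution,

$$\sigma'(\omega)=\frac{J_3}{\|L\|}\big(I-e_3e_3^T+O(\tau)\big).$$

By Liouville's formula, the determinant is therefore

$$\frac{X}{X^+}\Big(1-2\pi J_3^2\Big(\frac{D_{11}}{J_1}+\frac{D_{22}}{J_2}\Big)\tau\Big)+O(\tau^2).$$

Comparing the two expressions gives

$$\mathrm{tr}[\Lambda^TB(\zeta_*)]\le-\Gamma_* .\tag{19}$$

(d) *Lyapunov candidate:* For some $a_0\in\mathbb C$,

$$2\Lambda y\cdot B(\zeta_*)y=\mathrm{tr}[\Lambda^TB(\zeta_*)]\,|y|^2+\mathrm{Re}(a_0y^2).$$

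Set $H=|y|^2+\tau\,\mathrm{Re}\big(a_0y^2/(1-\Lambda^2)\big)$. The increment of the added term cancels $\tau\,\mathrm{Re}(a_0y^2)$ to leading order. Hence (19) gives

$$H^+\le H-\Gamma_*\tau|y|^2+O\big(\tau|y|^2(|y|+|\zeta-\zeta_*|)+\tau^2\big).$$

Choose $a_1>0$ so small that, whenever $U$, $|y|$ and $\tau$ are less than $a_1$, the function $H$ is comparable to $|y|^2$ and

$$\begin{gathered}H^+\le(1-\tfrac34\Gamma_*\tau)H+C\tau^2,\qquad \tfrac12\Gamma_*\le X^+-X\le\tfrac32\Gamma_*,\\ |U^+-U|\le C(\tau\sqrt H+\tau^2).\end{gathered}\tag{20}$$

Then $W=X^{1/2}H$ satisfies $W^+\le W+2C\tau^{3/2}$.

(e) *The runaway set:* Take initial data with $U_0<a_1/2$, $W_0<1$ and $X_0>\bar X$, where $\bar X$ is large. While (20) applies, $X_n\ge X_0+n\Gamma_*/2$. The sums of $\tau_n^{3/2}$ and $\tau_n^{5/4}$ are then as small as we wish.

The first sum gives $W_n<2$, so $\sqrt{H_n}\le\sqrt2\,\tau_n^{1/4}$. The second then gives $U_n<a_1$. By induction, (20) applies for all $n$. Thus $X_n\asymp n$, and the $n$-th revolution lasts a time $\asymp n^{-1/2}$. Hence $\|L(t)\|\asymp t$.

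These initial data form an open subset of the section. During one revolution they sweep out an open set of states. Its volume is comparable to

$$\int_{\bar X}^\infty X\cdot X^{-1/2}\cdot X^{-1/2}\,dX=\infty ,$$

where the three factors are the flux density, the area of $\{W<1\}$ in the $y$-plane, and the duration of a revolution. ∎

Suppose $K$ has three distinct eigenvalues. By Vandermonde's formula, $D_*>0$ exactly when $e_3$ is orthogonal to none of its eigenvectors. This condition and the assumptions on $J$ hold for almost every inertia tensor. Moreover, $D_*$ is homogeneous of degree one in $K$. So for any such $K$, any $D$ and almost every body, the gains $\lambda^2K$ and $\lambda D$ fail to give almost global convergence once $\lambda$ is large.

## V. Numerical Examples

The examples evaluate the conditions proved above and are not simulations. Both use the inertia of [1],

$$J=\mathrm{diag}(0.0181,\ 0.0196,\ 0.0273)\ \mathrm{kg\,m^2}.$$

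*The gains of [1].* These are (15) with $\lambda=60$. Take $G=(90.8I-2000J)/\lambda^2$. Then

$$GK=\mathrm{diag}(0.98826,\ 1.01136,\ 0.98826),\qquad \alpha=0.01174,\qquad \gamma=1.97652/\lambda .$$

For $60\le\lambda\le160$, condition (7) holds with $s_0<3.1$, and (8) holds with $\bar e=2.02\lambda$. Since $|\Delta|<0.011/\lambda^2$, the left side of (9) is below $0.045$, while the right side exceeds $0.064$.

Throughout this range, every solution therefore tracks every sufficiently slow command. By Proposition 4, the same tuning rule admits runaway at all sufficiently large $\lambda$.

*Misaligned gains.* In SI units, take

$$K=\begin{bmatrix}1&0&1\\0&4&2\\1&2&3\end{bmatrix},\qquad D=0.1\,I .$$

Both matrices are positive definite, so the commanded attitude is locally exponentially stable. Here $\nu\approx0.447$, $\zeta_*=\frac49-\frac i3$, and

$$D_*=\frac{4}{\pi\sqrt{106}}\approx0.124>D_{33}.$$

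By Proposition 6, an open set of initial states runs away under a constant command.

## VI. Conclusion and Future Work

For the saturated controller (3) with principal-axis gains, global tracking of sufficiently slow commands holds for every damping exactly when $\Delta=0$. Otherwise the damping needed to prevent runaway is of order $|\Delta|\,\|K\|^2$, for fixed inertia and bounded condition numbers of the gains. For generic misaligned gains, high bandwidth destroys almost global convergence even to a constant attitude.

Several questions remain open. In Proposition 4 the constant $c_J$ is not explicit, and the command is constructed together with the solution. We have not shown that aligned gains with $\Delta\ne0$ produce runaway under a constant command, or from a set of positive measure under a single command. Aerodynamic drag and rotor dynamics, which would limit the spin of a real vehicle, are outside the model.

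## Appendix A

Let $J$ be nonspherical. After a rotation that permutes the principal axes, we may assume that $J_1\le J_2<J_3$ or $J_1=J_2>J_3$.

Torque-free motion preserves $\mu=\|J\omega\|^2/(\omega^TJ\omega)$. For $\mu$ strictly between $J_2$ and $J_3$, let $(r(\theta,\mu),w(\theta,\mu))$ be the torque-free motion with this value of $\mu$ and with

$$r(0)=I,\qquad w_2(0)=0,\qquad w_1(0)>0,\quad w_3(0)>0 .$$

Its speed is normalized so that $w$ has least period one in the time $\theta$. Put $\ell(\mu)=Jw(0)/\|Jw(0)\|$.

**Proposition 1.** There is a smooth function $\rho$ with

$$r(\theta+1,\mu)=\exp\big(\rho(\mu)S(\ell(\mu))\big)\,r(\theta,\mu).\tag{21}$$

There is a value $\mu_*$ with $\rho(\mu_*)\in2\pi\mathbb Q$ and $\rho'(\mu_*)\ne0$. If $J_2<J_3$, it can be chosen with $\rho'(\mu_*)<0$.

**Proof of Proposition 1.** We use the classical solution of the free rigid body [13, §37]. The angular velocity is periodic, and its period at unit momentum tends to infinity as $\mu\to J_2$. In one period the body precesses about its momentum by

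$$\rho=\|Jw\|\int_0^1\frac{J_1w_1^2+J_2w_2^2}{J_1^2w_1^2+J_2^2w_2^2}\,d\theta\ \ge\ \frac{\|Jw\|}{J_2}.$$

This gives (21). With our normalization $\|Jw\|\to\infty$ as $\mu\to J_2$, so $\rho\to\infty$. Thus $\rho'\ne0$ on some interval, with $\rho'<0$ there if $J_2<J_3$. The image of this interval meets $2\pi\mathbb Q$. ∎

At $\mu_*$ the motion $(r,w)$ is periodic, and its least period $N$ is an integer. For $Y\in SO(3)$, let $(q_0,q)(\theta)$ be a continuous quaternion of the torque-free motion $Yr(\theta)$. Call $Y$ *regular* if all zeros of $q_0$ are simple. Define

$$P_i(Y)=\frac1N\int_{-N/2}^{N/2}\mathrm{sgn}(q_0)\,w_iq_i\,d\theta,\qquad i=1,2,3.$$

Regular rotations form an open set, on which $P$ is smooth. By (2) and the periodicity of $\Psi$, we have $P_1+P_2+P_3=0$.

**Proposition 2.** There is a regular rotation at which $P=0$ and $dP$ has rank two.

**Proof of Proposition 2.** Parametrize $Y$ near the half-turn about $e_2$ by the unnormalized quaternion $(y_0,y_1,1,y_3)$. The quaternion equation is linear, so omitting the normalization multiplies $P$ by a smooth positive factor. This affects neither its zeros nor its rank at a zero.

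(a) *A line of zeros:* The torque-free equations are invariant under

$$(\theta;\,q_0,q_1,q_2,q_3;\,w_1,w_2,w_3)\mapsto(-\theta;\,q_0,-q_1,q_2,-q_3;\,w_1,-w_2,w_3).$$

If $y_1=y_3=0$, this symmetry fixes the initial state. Then $q_0$ is even in $\theta$ and each $w_iq_i$ is odd. Hence $P=0$ on this line.

(b) *A single grazing contact:* At $y=0$ the spatial momentum is $-Jw(0)$. Suppose $q_0(\theta)=0$. The attitude is then the half-turn about $q$, and conservation of momentum reads

$$J\big(w-w(0)\big)=2(q\cdot Jw)\,q .\tag{22}$$

If this zero is not simple, then $q\cdot w=0$. By (22) and conservation of energy,

$$0=w^TJ\big(w-w(0)\big)=\tfrac12\big(w-w(0)\big)^TJ\big(w-w(0)\big).$$

So $w=w(0)$, and by (22) the vector $q$ is orthogonal to both $w(0)$ and $Jw(0)$. Since $J_1\ne J_3$, this forces $q=\pm e_2$. The state is then the initial one, so $\theta\in N\mathbb Z$.

At $\theta=0$ we have $q_0=\dot q_0=0$ and

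$$\ddot q_0=-\tfrac12a_2w_1(0)w_3(0)\ne0,\qquad a_2=\frac{J_3-J_1}{J_2}.$$

Thus each period contains exactly one nonsimple zero, and it is quadratic.

(c) *Unfolding the contact:* Let $\varsigma$ be the sign of $\ddot q_0(0)$ at $y=0$. For small $y$, the function $q_0$ has a unique critical point $\theta_c(y)$ near zero. The Morse lemma with parameters gives a smooth increasing local time $s$, vanishing at $\theta_c$, such that

$$\varsigma q_0=s^2-\chi(y).$$

On the line in (a), $\chi=-\varsigma y_0$. Hence $(\chi,y_1,y_3)$ are local coordinates. By (b), $Y$ is regular for all small $y$ with $\chi\ne0$.

Put $g=(w_1q_1,\,w_3q_3)$. Let $F_0(y)$ be the integral defining $N(P_1,P_3)$, with $\mathrm{sgn}(q_0)$ replaced by $\varsigma$ in a fixed small neighborhood of $\theta=0$. All other zeros are simple, so $F_0$ is smooth near $y=0$. For $\chi<0$ we have $N(P_1,P_3)=F_0$. For $\chi>0$,

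$$N(P_1,P_3)=F_0-2\varsigma\int_{-\sqrt\chi}^{\sqrt\chi}g\,\frac{\partial\theta}{\partial s}\,ds .$$

Differentiate with respect to $(y_1,y_3)$, at fixed $\chi$, on the line in (a). The resulting $2\times2$ matrix is

$$A(\chi)=\begin{cases}A_0(\chi),&\chi<0,\\ A_0(\chi)+\sqrt\chi\,A_1+O(\chi^{3/2}),&\chi>0.\end{cases}\tag{23}$$

Here $A_0$ is smooth across $\chi=0$. Since $g=0$ at $(\theta,y)=(0,0)$, the matrix $A_1$ is a nonzero multiple of the derivative of $g(\theta_c(y),y)$ with respect to $(y_1,y_3)$ at $y=0$.

(d) *Invertibility of $A_1$:* Put $v_j=w_j(0)y_j$ and $\vartheta=w_1(0)w_3(0)\theta$. To first order in $(\theta,y)$,

$$w_1q_1=v_1+\tfrac12\vartheta,\qquad w_2q_2=a_2\vartheta,\qquad w_3q_3=v_3-\tfrac12\vartheta .$$

The sum of these three terms vanishes at $\theta_c$. Therefore, to first order,

$$g(\theta_c)=(v_1,v_3)+\frac{v_1+v_3}{2a_2}\,(-1,1).$$

This is a shear of determinant one in $(v_1,v_3)$. Hence $\det A_1\ne0$.

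(e) *Rank two:* If $\det A_0(\chi)\ne0$ for some small $\chi<0$, the corresponding point of the line in (a) proves the proposition. Otherwise $\det A_0$ vanishes for all small negative $\chi$, and smoothness gives $\det A_0(\chi)=O(\chi^2)$. Then (23) gives, for some constant $m_0$,

$$\det A(\chi)=m_0\sqrt\chi+\chi\det A_1+O(\chi^{3/2}),\qquad \chi>0 .$$

Whether or not $m_0$ vanishes, this is nonzero for small $\chi>0$. ∎

## References

[1] M. Ramp and E. Papadopoulos, "On executing aggressive quadrotor attitude tracking maneuvers under actuator constraints," *Mediterranean Conf. Control and Automation*, 2018, arXiv:1805.00886.

[2] J. T. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Automatic Control*, vol. 36, no. 10, 1991.

[3] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725.

[4] F. Goodarzi, D. Lee and T. Lee, "Geometric nonlinear PID control of a quadrotor UAV on SE(3)," arXiv:1304.6765.

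[5] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: a geometric framework," *Automatica*, vol. 35, no. 1, 1999.

[6] S. M. Joshi and A. G. Kelkar, "Three-axis stabilization of spacecraft using parameter-independent nonlinear quaternion feedback," NASA TM-109150, 1994.

[7] B. Wie, H. Weiss and A. Arapostathis, "Quaternion feedback regulator for spacecraft eigenaxis rotations," *J. Guidance, Control, and Dynamics*, vol. 12, no. 3, 1989.

[8] C. Zhao, J. Zhu and L. Guo, "On global regulatability of robot manipulators by classical PID," arXiv:2609.01207.

[9] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341.

[10] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006.

[11] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, 1983.

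[12] A. B. Nordmark, "Non-periodic motion caused by grazing incidence in an impact oscillator," *J. Sound and Vibration*, vol. 145, no. 2, 1991.

[13] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed., Pergamon, 1976.
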